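\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\begin{document}
\raggedbottom
\title[The Welfare Cost of Builder Integration]{The Worst-Case Welfare Cost of Builder Integration with I.I.D.\ Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pai and Resnick model MEV-Boost as a hybrid auction in which integrated builders pay the second price and non-integrated builders pay their bids. Only the second group shades, so a block can go to the wrong builder even when all builders are ex ante identical.

We determine how costly this can be. Suppose that values are i.i.d.\ with a density and a finite mean, integrated builders bid truthfully, and the others play a symmetric pure equilibrium. We prove two results. First, whatever the size of each group, the auction delivers at least a fraction $\lambda=0.8633\ldots$ of optimal welfare, and an example shows that this constant cannot be improved. Since $\lambda<1-1/e^2$, identical builders in the hybrid auction can be less efficient than any independent bidders in a first-price auction. Second, with $n_A$ integrated and $n_B$ non-integrated builders, the worst-case fraction of welfare lost is $n_An_B/(n_A+n_B)^2$ up to absolute constant factors.
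\end{abstract}
\maketitle

\section{Introduction}

The right to build an Ethereum block is usually sold at auction, and the traders who compete for it do not all pay in the same way. An independent searcher fixes a tip before the auction is resolved. A searcher who runs its own builder can wait, and then pay just enough to win. \citet{PR} capture this with a hybrid auction, which is second-price for integrated builders and first-price for everyone else. They characterize equilibrium bids and, when integrated values are uniform, compute the surplus that a lone non-integrated builder gives up.

Some of that surplus is a transfer, and some of it disappears. Picture a house sale in which one buyer mails in an offer and another is allowed to read it before responding. The first buyer offers less than the house is worth to her. Whenever the second buyer's value lies between her offer and her value, the house goes to the person who wants it less. If values are i.i.d., a first-price auction and a second-price auction are both efficient in their symmetric equilibria. Any loss in that case is due entirely to the coexistence of the two payment rules.

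How large can the loss be? With uniform values and one builder of each kind, the bids found by Pai and Resnick waste $1/16$ of optimal welfare. We show that the worst case, over all i.i.d.\ distributions with a density and a finite mean, all numbers of builders and all symmetric pure equilibria, is exactly $1-\lambda\approx 13.66\%$. The constant is defined in \eqref{eq:const} below. For given group sizes we find the worst case up to constant factors. Its order is largest when the market is evenly divided, and it vanishes when either group's share of the builders goes to zero.

The natural benchmark is the first-price auction with independent but arbitrarily asymmetric bidders. Its welfare guarantee was raised from $1-1/e$ \citep{ST} to about $0.743$ \citep{HTW}, and then shown to be exactly $1-1/e^2=0.8646\ldots$ \citep{JL}. Our constant lies just below that one. An asymmetry in payment rules alone can therefore do more damage than any asymmetry in value distributions does under a common first-price rule.

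The closest earlier results concern bilateral trade. With one builder of each kind, the hybrid auction allocates as if the non-integrated builder made a take-it-or-leave-it offer to the integrated one. \citet{DS24} show that this buyer-offering mechanism guarantees exactly $1-1/e$ of optimal welfare when the two distributions may differ, and \citet{DS26} obtain $0.746$ by adding a reserve. For identical distributions, \citet{KPV} show that the best fixed price guarantees exactly $(2+\sqrt2)/4=0.8535\ldots$. The two-builder case of our result gives the exact guarantee of buyer-offering for identical distributions with a density. It exceeds the guarantee of the best fixed price, although the designer uses no knowledge of the distribution. To our knowledge this case is also new.\footnote{A single integrated builder is in the position of a bidder with a right of first refusal. That such a right distorts the allocation is well known; see \citet{AW} and \citet{BP}. In block building, \citet{MPS} study whether a proposer would leak sealed bids to fast builders, and \citet{Liu} find equilibria in which a fast builder beats a slow one with a higher value. \citet{vBBS} bound welfare in a different hybrid format, where every bidder faces the same mixture of the two prices.}

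Our proof follows the practice, familiar from \citet{ST}, of adding up weighted incentive constraints. The main step is to choose the weights as a function of the equilibrium itself, in a way that loses nothing in the worst case. A rescaling argument then extends the bound to markets of any size.

\section{Private Values}

There are $n_A\ge1$ integrated and $n_B\ge1$ non-integrated builders, and $n=n_A+n_B$. Values are independent draws from one distribution $F$ on $[0,\infty)$, which has a density and a finite mean. The auction is that of \citet{PR}:
\begin{enumerate}
\item Each builder places a nonnegative sealed bid for one block.
\item The block goes to the highest bid, with ties broken uniformly at random.
\item An integrated winner is charged the highest competing bid. A non-integrated winner is charged its own bid.
\end{enumerate}
As in that paper, an \emph{equilibrium} has the integrated builders bidding their values and the others using a common pure strategy $\sigma$, which is a best response at every value in the support of $F$. Let $W$ be the expected value of the winner and $W^*$ the expected highest value.

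Let $H(b)$ be the probability that a non-integrated builder wins with bid $b$. Put $X(v)=H(\sigma(v))$ and $S(v)=\sup_{b\ge0}(v-b)H(b)$. Then $S$ is convex on $[0,\infty)$, $S(0)=0$, and $X(v)$ is a subgradient of $S$ at each $v$ in the support. In particular $X$ is nondecreasing. The following facts are standard.

\begin{observation}\label{obs}
On the values in the support with $F(v)>0$, the strategy $\sigma$ is nondecreasing, $\sigma(v)<v$, and $X(v)=F(v)^{n_B-1}F(\sigma(v))^{n_A}>0$.
\end{observation}
\begin{proof}
If $X(v)=0$, then no lower type ever wins. Almost every such type is weakly highest among non-integrated bids with positive probability, so its bid must lie where $F=0$. A bid $b<v$ with $F(b)>0$ beats all those bids and is profitable for $v$, a contradiction. So $X$ is positive, which gives $S(v)>0$ and $\sigma(v)<v$.

If $v<v'$ and $\sigma(v)>\sigma(v')$, type $v$ would win at least as often, and pay less, by bidding $\sigma(v')$. So $\sigma$ is nondecreasing. When $n_B\ge2$, bids have no atoms, since a type in an atom would gain by bidding slightly more. The formula for $X$ follows.
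\end{proof}

We now define the constant. Let $s_*\in(0,1)$, $\theta_*$ and $\lambda$ satisfy
\begin{equation}\label{eq:const}
\theta_*=1-\frac{(1-s_*)^2}{2},\qquad \theta_*\ln\frac{\theta_*}{s_*}=1-s_*,\qquad \lambda=\frac{1+s_*}{2\theta_*}.
\end{equation}
There is exactly one solution. Indeed, with $\theta=1-(1-s)^2/2$, the function $\ln(\theta/s)-(1-s)/\theta$ tends to $+\infty$ at $0$, vanishes at $1$, and has derivative $(1-s)^2(s^2+2s-1)/(4s\theta^2)$. It is positive at $0.283$ and negative at $0.284$, and $(1+s)/(2\theta)$ is decreasing between these points. Writing $\kappa=1-\lambda$ and $\rho=2\lambda-1$, we get
\begin{equation}\label{eq:num}
0.283<s_*<0.284,\qquad 0.8632<\lambda<0.8635,\qquad 0.726<\rho<0.727.
\end{equation}

Our two results are as follows.

\begin{proposition}\label{prop:main}
For all $n_A,n_B\ge1$ and every $F$ as above, every equilibrium satisfies $W\ge\lambda W^*$. No larger constant has this property, even when $n_A=n_B=1$.
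\end{proposition}

\begin{proposition}\label{prop:rate}
For all $n_A,n_B\ge1$, the supremum of $1-W/W^*$ over $F$ and over equilibria lies between
\[
\frac18\cdot\frac{n_An_B}{n^2}\qquad\text{and}\qquad 0.77\cdot\frac{n_An_B}{n^2}.
\]
\end{proposition}

We give the examples first. The guarantees are proved in Section~\ref{sec:bounds}.

\subsection{Analytical examples}\label{sec:ex}

Take $n_A=n_B=1$. Let $Y$ have distribution function
\[
F_0(t)=\min\Big\{\frac{s_*}{1-t},\,\theta_*\Big\}\quad(0\le t<1),\qquad F_0(1)=1.
\]
The lower part of $F_0$ is the equal-profit curve used by \citet{DS24}. Against it, no value below $1$ wants to bid more than zero. Here the same distribution must also supply the high-value bidders, so we stop the curve at height $\theta_*$ and put the remaining mass at $1$. By \eqref{eq:const} and $\theta_*-s_*=(1-s_*^2)/2$,
\begin{align*}
\mathbb E[Y]&=1-s_*-s_*\ln\frac{\theta_*}{s_*}=\frac{(1-s_*)(1-s_*^2)}{2\theta_*},\\
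\int_0^1(1-F_0^2)\,dt&=1-2s_*\theta_*+s_*^2=(1-s_*)(1-s_*^2).
\end{align*}

To obtain a density, let $F$ be the law of $\min\{Y,1-\delta\}+\delta^2Z$, where $\delta>0$ is small and $Z$ is independent and uniform on $[0,1]$. Best responses exist because $F$ is continuous. A value $v\ge\delta^2$ earns at least $s_*(v-\delta^2)$ by bidding $\delta^2$. A bid in $[1-\delta,v]$ earns at most $\delta^2$, which is less. Since $1-v\ge\delta(1-\delta)$, a bid $b\le v$ with $b<1-\delta$ earns at most
\[
s_*\frac{v-b}{1-b}\le s_*v-s_*b\,\delta(1-\delta).
\]
Hence every equilibrium bid is at most $\delta/(1-\delta)$, and
\[
W\le\Big(1+F\Big(\frac{\delta}{1-\delta}\Big)\Big)\mathbb E[v].
\]
As $\delta\to0$, the right side tends to $(1+s_*)\mathbb E[Y]$ and $W^*$ tends to $\int_0^1(1-F_0^2)\,dt$. Therefore
\begin{equation}\label{eq:ex1}
\limsup_{\delta\to0}\frac W{W^*}\le\frac{1+s_*}{2\theta_*}=\lambda.
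\end{equation}

Next take any $n_A,n_B$, and let $F(t)=t^{1/(n-1)}$ on $[0,1]$. If the other non-integrated builders bid half their values, then $H(b)\le 2^{(n_B-1)/(n-1)}b$, with equality for $b\le1/2$. So $\sigma(v)=v/2$ is an equilibrium. Given the highest value $v$, its owner is non-integrated with probability $n_B/n$. In that event the highest integrated value is $yv$, where $y$ has distribution function $y^{n_A/(n-1)}$ and hence density at least $n_A/(n-1)$ on $(0,1)$. The amount $(1-y)v$ is lost when $y>1/2$. Therefore
\begin{equation}\label{eq:ex2}
1-\frac W{W^*}\ge\frac{n_B}{n}\cdot\frac{n_A}{n-1}\int_{1/2}^1(1-y)\,dy\ge\frac{n_An_B}{8n^2}.
\end{equation}

\section{Welfare Guarantees}\label{sec:bounds}

We first replace the auction by a family of inequalities indexed by one integer $m$. One can think of $m$ as the number of non-integrated builders per integrated builder.

Call $(c,\mu)$ a \emph{pair of order $m$} if $\mu$ is a finite Borel measure on $[0,1)$, the function $c:[0,1)\to[0,1)$ is nondecreasing and right-continuous, $0<c(q)\le q$ for $q>0$, and
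\begin{equation}\label{eq:ic}
\tau q^{m-1}\mu[\tau,q)\le\int_{[0,q)}r^{m-1}c(r)\,d\mu(r)\qquad\text{whenever } c(q)<\tau<q<1.
\end{equation}
In the application, $\mu[0,q)$ is the value at rank $q$ and $c(q)$ is the rank of the bid made at that value. Condition \eqref{eq:ic} will follow because raising this bid to rank $\tau$ does not pay. Define
\[
\ell(q)=\int_{[0,q)}(r-c(q))^+\,d\mu(r).
\]
Call $K$ a \emph{bound of order $m$} if every pair of order $m$ satisfies
\begin{equation}\label{eq:bound}
\int_0^1\ell(q)\,mq^{m-1}\,dq\le K\int_0^1\mu[0,q)\,(m+1)q^m\,dq.
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $m=\lceil n_B/n_A\rceil$, and let $K$ be a bound of order $m$. Then every equilibrium satisfies
\[
1-\frac W{W^*}\le K\,\frac{m+1}{m}\cdot\frac{n_B}{n}\le K.
\]
\end{lemma}
\begin{proof}
Call $R(t)=F(t)^{n_A}$ the rank of $t$, and let $V(q)=\inf\{t:R(t)\ge q\}$ for $0<q<1$. Let $\mu$ be the image under $R$ of Lebesgue measure on $\{t\ge0:R(t)<1\}$. Then $\mu[0,q)=V(q)$. Let $c(q)$ be the right limit at $q$ of $R(\sigma(V(\cdot)))$. By Observation~\ref{obs}, $c$ has the properties required above. Put $h=n_B/n_A$ and $j=(n_B-1)/n_A$. Then $h\le m$, and $j\ge m-1$ because $n_B$ is an integer exceeding $(m-1)n_A$.

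For any $q'>R(t)$ we have $V(q')>t$, so $S'(t)\le X(V(q'))$. Letting $q'\downarrow R(t)$ gives $S'(t)\le R(t)^jc(R(t))$ for almost every $t$ with $R(t)<1$. Now suppose $c(q)<\tau<q$. The bid $V(\tau)$ exceeds $\sigma(V(q))$, so it wins with probability at least $\tau q^j$. Thus
\[
\tau q^j\mu[\tau,q)\le S(V(q))\le\int_{[0,q)}r^jc(r)\,d\mu(r).
\]
Since $(r/q)^j\le(r/q)^{m-1}$ for $r<q$, this implies \eqref{eq:ic}.

The rank $y$ of the highest integrated value is uniform. The rank $q$ of the highest non-integrated value is independent of it, with distribution function $q^h$. Up to null events, welfare is lost exactly when $c(q)<y<q$, and the amount lost is $\mu[y,q)$. Integrating over $y$ gives $\ell(q)$. Hence
\[
W^*-W=\int_0^1\ell(q)\,hq^{h-1}\,dq,\qquad W^*=\int_0^1V(q)\,(h+1)q^h\,dq.
\]

For $0<P<1$, define $c_P(q)=c(Pq)/P$ and $\mu_P(E)=\mu(\{Pr:r\in E\})$. The measure $\mu_P$ is finite, and \eqref{eq:ic} is preserved by this rescaling. So $(c_P,\mu_P)$ is a pair of order $m$, and \eqref{eq:bound} for this pair reads
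\[
m\int_0^P\ell(q)q^{m-1}\,dq\le K(m+1)\int_0^PV(q)q^m\,dq.
\]
By monotone convergence this also holds at $P=1$. The nonincreasing function $q^{h-m}$ is a nonnegative mixture of the indicators of $(0,P)$ with $P\le1$. Mixing the last inequality accordingly gives
\[
\frac mh\,(W^*-W)\le K\,\frac{m+1}{h+1}\,W^*.
\]
Finally, $h/(h+1)=n_B/n\le m/(m+1)$.
\end{proof}

\subsection{A Duality Result}

For fixed $c$, both \eqref{eq:ic} and \eqref{eq:bound} are linear in $\mu$, so we look for multipliers. Let $Q(y)=\inf\{q:c(q)\ge y\}$, with $\inf\emptyset=1$. Right-continuity gives
\[
r<Q(y)\iff c(r)<y.
\]
A \emph{weight} is a nonincreasing, right-continuous, integrable function $U:(0,1)\to[0,\infty)$ with $U(1-)=0$. It defines a measure $\nu$ by $\nu(y,1)=U(y)$.

\begin{lemma}\label{lem:dual}
Let $(c,\mu)$ be a pair of order $m$ and let $K\ge0$. Suppose that some weight $U$ satisfies, for all $r\in(0,1)$,
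\begin{multline}\label{eq:dual}
r^mU(r)+\int_{c(r)}^r\big(Q(y)^m-r^m-r^{m-1}U(y)\big)\,dy\\
-\int_{(c(r),r]}y\big(Q(y)^{m-1}-r^{m-1}\big)\,d\nu(y)\le K(1-r^{m+1}).
\end{multline}
Then the pair satisfies \eqref{eq:bound}.
\end{lemma}
\begin{proof}
By Tonelli's theorem, the right side of \eqref{eq:bound} is $K\int(1-r^{m+1})\,d\mu$. The left side is $\int\Lambda\,d\mu$, where
\[
\Lambda(r)=\int_r^1(r-c(q))^+mq^{m-1}\,dq=\int_{c(r)}^r\big(Q(y)^m-r^m\big)\,dy.
\]
Let $q\uparrow Q(\tau)$ in \eqref{eq:ic}. The resulting inequality also holds, trivially, when $Q(\tau)\le\tau$. Integrating it against $d\nu(\tau)$ and exchanging integrals gives $\int N\,d\mu\ge0$, where $N(0)=0$ and
\[
N(r)=r^{m-1}c(r)U(c(r))-\int_{(c(r),r]}yQ(y)^{m-1}\,d\nu(y).
\]
Both terms are bounded because $U$ is nonincreasing and integrable. Integration by parts gives
\[
\int_{(x,r]}y\,d\nu(y)=xU(x)-rU(r)+\int_x^rU(y)\,dy.
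\]
So the left side of \eqref{eq:dual} equals $\Lambda(r)+N(r)$. Integrating against $\mu$ proves the lemma.
\end{proof}

\subsection{Few Non-Integrated Builders}

We now treat $m=1$, which covers every market with $n_B\le n_A$. With $K=\kappa$, condition \eqref{eq:dual} becomes
\begin{equation}\label{eq:one}
\Delta(r):=rU(r)+\int_{c(r)}^r\big(Q(y)-r-U(y)\big)\,dy-\kappa(1-r^2)\le0.
\end{equation}

Our starting point is a weight suited to the case in which all types bid at the same rank $s$. For $0<s\le\rho$ let $\theta_s=(1+s)/(2\lambda)$, which lies in $(s,1]$, and define
\begin{gather*}
U_s(y)=\int_y^1\frac{2\lambda(\theta_s-\tau)^+}{\tau}\,d\tau,\qquad \gamma_s(x)=\int_x^1U_s(y)\,dy,\\
D_s(x,r)=rU_s(r)+\int_x^r\big(1-r-U_s(y)\big)\,dy-\kappa(1-r^2).
\end{gather*}
We also write
\begin{align*}
u(s)&=U_s(s)=(1+s)\ln\frac{\theta_s}s-1+\rho s,\\
\Gamma(s)&=D_s(s,s)=su(s)-\kappa(1-s^2)=s(1+s)\ln\frac{\theta_s}s+\lambda s^2-s-\kappa.
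\end{align*}
Direct calculation gives
\begin{align}
\partial_rD_s(x,r)&=x-s-2\lambda(r-\theta_s)^+,\label{eq:Dr}\\
D_s(x,1-w)&=w(\rho-x-\lambda w)-\gamma_s(x)&&\text{if }1-w\ge\theta_s,\label{eq:Dtop}\\
\gamma_s(x)&=2\lambda(\theta_s-x)^3\int_0^1\frac{t(1-t)}{(1-t)x+t\theta_s}\,dt&&\text{if }x<\theta_s.\label{eq:gamma}
\end{align}
By \eqref{eq:Dr}, $\Gamma(s)=D_s(s,\theta_s)$. Since $1-\theta_s=(\rho-s)/(2\lambda)$, equation \eqref{eq:Dtop} then gives
\begin{equation}\label{eq:Gg}
\Gamma(s)=\frac{(\rho-s)^2}{4\lambda}-\gamma_s(s).
\end{equation}

We need three facts about these functions. The first is where the value of $\lambda$ comes from. The second will handle types who bid below rank $s$, and the third those who bid above it. All decimal estimates follow from \eqref{eq:num}.

\begin{lemma}\label{lem:G}
For $0<s\le\rho$ we have $\Gamma(s)\le-(s-s_*)^2/32$.
\end{lemma}
\begin{proof}
We have
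\[
\Gamma'(s)=(1+2s)\ln\frac{\theta_s}s-2+2\lambda s,\qquad \Gamma'''(s)=\Big(\frac1s-\frac1{1+s}\Big)^2>0.
\]
By \eqref{eq:const}, $\theta_{s_*}=\theta_*$ and $\kappa=s_*(1-s_*)/(2\theta_*)$. Substitution shows that $2\theta_*\Gamma(s_*)/s_*$ and $\theta_*\Gamma'(s_*)$ both equal
\[
(1+2s_*)(1-s_*)-(1+2s_*-s_*^2)+s_*(1+s_*)=0.
\]
Hence $\Gamma(s)/(s-s_*)^2=\int_0^1(1-t)\Gamma''(s_*+t(s-s_*))\,dt$, which is increasing in $s$. It is enough to check $s=\rho$, where $\theta_s=1$. By \eqref{eq:Gg}, \eqref{eq:gamma}, Jensen's inequality and $(1+\rho)/2=\lambda$,
\[
-\Gamma(\rho)=\gamma_\rho(\rho)\ge\frac{(1-\rho)^3}{3}>\frac{0.273^3}{3}>\frac{0.444^2}{32}>\frac{(\rho-s_*)^2}{32}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:low}
The function $u$ is decreasing on $(0,\rho]$, and for $0<x\le r\le\rho$,
\[
\Phi(x,r):=\Gamma(r)+\int_x^r\big(\rho-r-u(y)\big)\,dy\le0.
\]
\end{lemma}
\begin{proof}
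Let $\eta(s)=s\ln(\theta_s/s)-2\kappa$. Then $\eta''(s)=-1/(s(1+s)^2)<0$, $\eta(s_*)=0$, and
\[
\eta'(s_*)=\frac{1-s_*}{\theta_*}-\frac1{1+s_*}\in(0.18,0.19).
\]
So $\eta(s)\le(s-s_*)^+/5$. It follows that $su'(s)=\eta(s)-\rho(1-s)<0.09-0.19<0$.

Put $\delta=(x-s_*)^+$ and $t=r-x$. Differentiation gives
\[
\partial_r\Phi(x,r)=\eta(r)-(r-x)\le\frac{\delta-4t}{5}.
\]
Thus $\Phi(x,r)\le\Gamma(x)+(\delta t-2t^2)/5\le\Gamma(x)+\delta^2/40$. This is at most $0$ by Lemma~\ref{lem:G}.
\end{proof}

\begin{lemma}\label{lem:high}
For $0<s\le x<\min\{\rho,es\}$,
\[
2\lambda(\theta_s-x)\ge\frac{\rho-x}{\lambda}\qquad\text{and}\qquad
\gamma_s(x)\ge\frac{(\rho-x)^2}{4\lambda}\Big(1-\ln\frac xs\Big)^2.
\]
\end{lemma}
\begin{proof}
In the first inequality, the left side minus the right side is
\[
\frac\kappa\lambda+s-\Big(2\lambda-\frac1\lambda\Big)x>0.158+0.367x-0.569x>0.
\]
In particular $x<\theta_s$.

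The second inequality holds at $x=s$ by \eqref{eq:Gg} and Lemma~\ref{lem:G}, so it suffices to compare logarithmic derivatives. The integral in \eqref{eq:gamma}, multiplied by $x$, is increasing in $x$. Hence $-\gamma_s'/\gamma_s\le3/(\theta_s-x)+1/x$. With $L=\ln(x/s)\in[0,1)$, it is therefore enough to show
\[
\frac3{\theta_s-x}\le\frac2{\rho-x}+\frac{1+L}{x(1-L)}.
\]
Because $2/a+1/b\ge9/(2a+b)$ for positive $a$ and $b$, this follows once we know that $3\theta_s-2\rho\ge2x/(1+L)$. Now
\[
3\theta_s-2\rho=\Big(\frac3{2\lambda}-2\rho\Big)+\frac3{2\lambda}xe^{-L}\ge x\big(0.38+1.73e^{-L}\big).
\]
The function $(1+L)(0.38+1.73e^{-L})$ is concave on $[0,1]$ and exceeds $2$ at both endpoints, which completes the proof.
\end{proof}

We can now build the weight. Its reference point is the bid of the type at rank $\rho$. Higher types who bid above this reference point lose less often, which leaves slack in \eqref{eq:one} at low ranks. We use that slack to move multiplier mass up to $\rho$, where it covers the losses those types still cause.

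\begin{lemma}\label{lem:order1}
The constant $\kappa$ is a bound of order $1$.
\end{lemma}
\begin{proof}
Fix a pair of order $1$ and put $s=c(\rho)\in(0,\rho]$. Define
\[
\beta(y)=\frac1y\min\Big\{1-Q(y),\,\frac{\rho-y}{\lambda}\Big\}\qquad\text{for } s<y<\min\{\rho,es\},
\]
and $\beta=0$ elsewhere. Let $B(y)=\int_s^y\beta$, and set
\[
U(y)=\begin{cases}
u(y),&0<y<s,\\
U_s(y)+B(y),&s\le y<\rho,\\
U_s(y),&\rho\le y<1.
\end{cases}
\]
The first piece is decreasing by Lemma~\ref{lem:low}. The second is nonincreasing by the first part of Lemma~\ref{lem:high}. The only possible jump is a downward one at $\rho$, and the singularity at $0$ is logarithmic. So $U$ is a weight. We verify \eqref{eq:one}, writing $x=c(r)$.

\emph{Case 1: $r<\rho$.} Here $x\le s$. Note that $Q(y)\le\rho$ for $y\le s$. If $r\le s$, this gives $\Delta(r)\le\Phi(x,r)\le0$. If $r>s$, split the integral in \eqref{eq:one} at $s$ and use $rB(r)-\int_s^rB=\int_s^ry\beta(y)\,dy$. This gives
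\[
\Delta(r)\le\int_x^s\big(\rho-s-u(y)\big)\,dy+D_s(s,r)+\int_s^r\big(y\beta(y)-1+Q(y)\big)\,dy.
\]
The last integral is at most $0$ by the definition of $\beta$, and $D_s(s,r)\le\Gamma(s)$ by \eqref{eq:Dr}. Hence $\Delta(r)\le\Phi(x,s)\le0$.

\emph{Case 2: $r\ge\rho$.} Here $x\ge s$. Since $Q\le1$ and $B$ is nondecreasing,
\[
\Delta(r)\le D_s(x,r)-(\rho-x)^+B(x).
\]
By \eqref{eq:Dr}, replacing $r$ by $\max\{r,\theta_s\}$ cannot lower $D_s(x,r)$. With $w=1-\max\{r,\theta_s\}\ge0$, equation \eqref{eq:Dtop} gives
\[
\Delta(r)\le w(\rho-x-\lambda w)-\gamma_s(x)-(\rho-x)^+B(x).
\]
If $\lambda w\ge\rho-x$, we are done. Otherwise $x<\rho$, and each $y\in(s,x)$ has $(\rho-y)/\lambda>w$. Each such $y$ also has $Q(y)\le r$, so $1-Q(y)\ge w$. Therefore $B(x)\ge w\min\{1,L\}$, where $L=\ln(x/s)$. If $L\ge1$, then $\Delta(r)\le-\lambda w^2-\gamma_s(x)\le0$. If $L<1$, then by Lemma~\ref{lem:high},
\[
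\Delta(r)\le w(\rho-x)(1-L)-\lambda w^2-\gamma_s(x)\le\frac{(\rho-x)^2(1-L)^2}{4\lambda}-\gamma_s(x)\le0.
\]
Lemma~\ref{lem:dual} now applies.
\end{proof}

\subsection{Many Non-Integrated Builders}

When $m\ge2$, competition among non-integrated builders pushes their bids up. A weight that does not depend on the equilibrium is then enough to get below $\kappa$.

\begin{lemma}\label{lem:orderm}
The constant $2/15$ is a bound of order $2$ and of order $3$. For $m\ge4$, the constant $1/(e(m-1))$ is a bound of order $m$.
\end{lemma}
\begin{proof}
We use weights that are continuous and piecewise smooth. Put $\omega(y)=-yU'(y)$. The two integrals in \eqref{eq:dual} combine into one, with integrand
\[
Q^m-r^m-\omega(y)(Q^{m-1}-r^{m-1})-r^{m-1}U(y),\qquad Q=Q(y)\in[r,1].
\]
Its derivative in $Q$ can change sign only from negative to positive. So it is largest at $Q=r$, where it is at most $0$, or at $Q=1$. It therefore suffices to prove
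\begin{equation}\label{eq:univ}
r^mU(r)+\int_0^r\big[1-r^m-(1-r^{m-1})\omega(y)-r^{m-1}U(y)\big]^+dy\le K(1-r^{m+1}).
\end{equation}

\emph{Order $2$.} Take $U(y)=\big(\frac3{5y}-\frac34\big)^+$. For $y>4/5$ the bracket in \eqref{eq:univ} is $1-r^2$. For $y<4/5$ it is $G-\frac3{5y}$, where $G=1+\frac34r-r^2$. The inequality $z-1-\ln z\le(z-1)^2/2$ for $z\ge1$ gives
\[
\int_0^T\Big(G-\frac3{5y}\Big)^+dy\le\frac56\Big[\Big(TG-\frac35\Big)^+\Big]^2.
\]
For $r\le4/5$ we thus need $f(r)+g(r)\le2/15$, where
\[
f(r)=\frac35r-\frac34r^2+\frac2{15}r^3,\qquad g(r)=\frac56\Big[\Big(r+\frac34r^2-r^3-\frac35\Big)^+\Big]^2.
\]
The function $g$ is nondecreasing on $[0,0.8]$ and vanishes on $[0,0.5]$. On the latter interval, $f(r)\le\frac35r-\frac{41}{60}r^2\le\frac{27}{205}<\frac2{15}$. On $[0.5,0.8]$ the function $f$ is decreasing, and
\[
f(0.5)+g(0.6)<0.132,\qquad f(0.6)+g(0.7)<0.132,\qquad f(0.7)+g(0.8)<0.122.
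\]
All three are below $2/15$.

For $r>4/5$, take $T=4/5$ and use $G-\frac34=(1-r)(r+\frac14)$. The left side of \eqref{eq:univ} is at most $(1-r^2)(r-\frac45)+\frac8{15}(1-r)^2(r+\frac14)^2$. Subtracting this from $\frac2{15}(1-r^3)$ leaves
\[
\frac{(1-r)^2}{15}\Big(14+13r-8\big(r+\tfrac14\big)^2\Big)\ge0.
\]

\emph{Order $m\ge3$.} Let $K$ be the claimed constant and $\xi=1-K(m+1)/m\in(0,1)$. Take $U(y)=\frac m{m-1}\big(\ln(\xi/y)\big)^+$. For $y<\xi$ the bracket in \eqref{eq:univ} is at most $0$, because $1-r^m\le\frac m{m-1}(1-r^{m-1})$. So for $r\ge\xi$ the left side of \eqref{eq:univ} is
\[
(1-r^m)(r-\xi)\le(1-\xi)\,r(1-r^m)\le(1-\xi)\frac m{m+1}(1-r^{m+1})=K(1-r^{m+1}).
\]
For $r<\xi$ we need $r^mU(r)+Kr^{m+1}\le K$. Maximizing the middle expression over $r$,
\[
r^mU(r)+Kr^{m+1}\le r^m\Big(\frac m{m-1}\ln\frac\xi r+K\xi\Big)\le\frac{\xi^me^{(m-1)K\xi}}{e(m-1)}.
\]
For $m\ge4$ this is at most $K$, since $\xi^m\le e^{-(m+1)K}$. For $m=3$ we have $\xi=37/45$, and the right side is below $0.128<2/15$.
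\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:main} and~\ref{prop:rate}]
Let $m=\lceil n_B/n_A\rceil$, and let $K_m$ be the bound of order $m$ from Lemma~\ref{lem:order1} or Lemma~\ref{lem:orderm}. Since $1/(3e)<2/15<\kappa$, Lemma~\ref{lem:reduce} gives $1-W/W^*\le K_m\le\kappa$. Together with \eqref{eq:ex1}, this proves Proposition~\ref{prop:main}.

Since $n\le(m+1)n_A$, Lemma~\ref{lem:reduce} also gives
\[
1-\frac W{W^*}\le K_m\frac{(m+1)^2}{m}\cdot\frac{n_An_B}{n^2}.
\]
The coefficient equals $4\kappa$, $3/5$ and $32/45$ for $m=1,2,3$, and is at most $25/(12e)$ for $m\ge4$. Each of these is below $0.77$. Together with \eqref{eq:ex2}, this proves Proposition~\ref{prop:rate}.
\end{proof}

\section{Conclusion}

The advantage that \citet{PR} identify changes who wins the block as well as what the winner pays. With i.i.d.\ values and symmetric equilibrium play, the resulting loss can approach, but never exceed, a fraction $1-\lambda\approx13.66\%$ of optimal welfare. Growth of the market does not remove the worst-case loss as long as both groups keep a fixed positive share of the builders.

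Our bound is exact for the class of all markets and for the market with one builder of each kind. For other fixed group sizes we have found the worst case only up to constant factors. The exact values there remain open, as does the case in which searchers find overlapping opportunities and values are correlated.

\end{document}
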